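# Barrier Functions with Approximately Structured Hessians: Decomposition and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hessians of a self-scaled barrier functional form an orbit of the automorphism group of a symmetric cone. We determine all convex sets and all reductive groups for which such a structure is available up to a bounded factor. Let $D$ be an open convex set without lines. Let $G$ be a connected linear Lie group that is closed under adjoints and contains the positive scalars; $G$ need not preserve $D$. Suppose the Hessians of a self-concordant barrier for $D$ lie within a constant factor of operators $\theta^*\theta$, $\theta\in G$. We show that $D$ and $G$ then split into direct sums. In each summand, either the group contains all linear maps of positive determinant, or the set is a translate of an irreducible symmetric cone and the group is its connected automorphism group. For irreducible $G$ there is a local version near any single extreme point.

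For the scalings of an irreducible symmetric cone $K$ of rank at least two we also prove a sharp gap. Near an extreme point, either $D$ coincides with a translate of $\pm K^\circ$, or the best attainable condition number is at least of order $1/\delta$ along a sequence of points whose distance $\delta$ from the boundary tends to zero.

**Key words.** self-concordant barriers, self-scaled barriers, symmetric cones, structured preconditioning, reductive groups, interior-point methods.

**AMS subject classification.** Primary: 90C25, 52A20. Secondary: 90C51, 22E46, 17C50.

## 1 Introduction

An interior-point method for optimization over a convex set $D$ repeatedly solves linear systems built from the Hessian $F''(x)$ of a self-concordant barrier functional [14]. For the self-scaled barriers of Nesterov and Todd [15], these Hessians have a special form. In linear programming they are diagonal. In second-order cone programming they are multiples of Lorentz transformations. In semidefinite programming they are maps $h\mapsto whw$, which can be inverted in $O(m^3)$ operations although they act on a space of dimension $m(m+1)/2$. In each case they are the operators $\theta^*\theta$, where $\theta$ runs through a reductive group, the automorphism group of a symmetric cone.

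How far does this phenomenon extend? Hauser [8] used the relation between Hessians and automorphisms to decompose self-scaled barriers into irreducible parts, and he classified the isotropic ones. Hauser and Lim [10], Schmieta [18], and Hauser and Güler [9] completed the classification: self-scaled barriers are weighted sums of logarithms of Jordan determinants. Tunçel [19] and Myklebust and Tunçel [13] showed that certain other exact scaling properties also force a cone to be symmetric.

These results start from exact identities, which an algorithm does not need. An operator within a constant factor of $F''(x)$ already serves as a preconditioner. It may be taken from any convenient group, whether or not that group preserves $D$. One could thus hope for further convex sets whose Hessians are approximately Kronecker products, approximately of the form $h\mapsto whw$, or approximately in the orbit of some other group. The best structured preconditioner for one given matrix has been studied in [5, 11]. Our question is which convex sets admit good ones uniformly.

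We show that symmetric cones give the only non-trivial irreducible examples. Section 3 reduces the problem to irreducible groups. In Section 4 we prove that an irreducible reductive group that works near just one extreme point of $\overline D$ is either the full linear group or the automorphism group of a symmetric cone, up to connected components (Theorem 4.6). In Section 5 we show that in the second case the set is that cone. For this step it suffices that the condition number be $o(1/\delta)$ at distance $\delta$ from the boundary, and this rate is sharp (Theorem 5.2). The main result, Theorem 5.4, lists all admissible pairs of a set and a group. We assume no conic structure, logarithmic homogeneity, self-duality or boundary regularity.

The closest earlier results concern groups that act on the set. A cone that is homogeneous under a reductive group is symmetric, by the theory of Koecher and Vinberg [6, 20]. Benoist [3] proved that a discrete group acting cocompactly on an irreducible, non-symmetric, properly convex projective domain is Zariski dense. In those settings the automorphisms keep the Hessians near an orbit. Here $D$ is not assumed to have any automorphisms.

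Our proof borrows three ideas: the rescaling of convex sets at boundary points, due to Benzécri [4]; Vinberg's description of homogeneous cones by block matrices [20]; and the fact that Lipschitz maps into a Heisenberg group have isotropic differentials (see [2]).

We end this section with some notation. $E$ is a Euclidean space of dimension $n$, identified with its dual through $\langle\cdot;\cdot\rangle$. Superscripts $*$, $\circ$ and $\sharp$ denote adjoints, interiors and dual cones. The identity is $\imath$, and $uv^*$ is the operator $x\mapsto\langle v;x\rangle u$. We write $f\lesssim g$ if $f\le Cg$ with $C$ independent of the varying points, vectors and small parameters, and $f\asymp g$ if $f\lesssim g\lesssim f$.

## 2 Prerequisite results, examples and additional notation

### 2.1 Barrier functionals and local norms

A *convex domain* is a non-empty open convex set $D\subset E$ that contains no line. For $x\in D$ let $\delta(x)$ be the distance from $x$ to $\partial D$, and define the *local norm*
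$$|v|_x:=\inf\{t>0: x\pm v/t\in D\}.$$
Its maximum on the unit sphere is $1/\delta(x)$. Since $D$ contains no line, $|v|_x\gtrsim|v|$ for $x$ in bounded subsets of $D$. The local norm of an intersection is the maximum of the local norms. Local norms converge when convex sets converge locally in the Hausdorff sense.

**Proposition 2.1 (Nesterov & Nemirovskii [14, Proposition 2.3.2]).** *If $F$ is a $\nu$-self-concordant barrier functional for $D$, then*
$$|v|_x\le\langle v;F''(x)v\rangle^{1/2}\le(1+3\nu)|v|_x\qquad\forall\,x\in D,\ v\in E.\qquad\square$$

A *normal* at $p\in\partial D$ is a vector $\xi$ such that $\langle\xi;x-p\rangle\ge0$ on $D$. It satisfies
$$|\langle\xi;v\rangle|\le\langle\xi;x-p\rangle\,|v|_x.\tag{2.1}$$
The normals at $p$ form a closed pointed convex cone, the *normal cone*.

We call $p$ an *Alexandrov point*, with unit normal $\xi$ and curvature $R$, if near $p$ the domain is $\{p+u+z\xi: u\perp\xi,\ z>f(u)\}$, where $f$ is convex and
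$$f(u)=\tfrac12\langle Ru;u\rangle+o(|u|^2),\qquad \partial f(u)=Ru+o(|u|).$$
Here $R$ is a positive semidefinite operator on $\xi^\perp$. Almost every boundary point is an Alexandrov point [1]; see [17, Chapter 13] for the expansion of the subdifferential. At the points $x_\varepsilon:=p+\varepsilon^2\xi$ we have, as $\varepsilon\to0$,
$$\delta(x_\varepsilon)=\varepsilon^2,\qquad|\xi|_{x_\varepsilon}=\varepsilon^{-2},\qquad\varepsilon^2|u|^2_{x_\varepsilon}\to\tfrac12\langle Ru;u\rangle\quad(u\perp\xi).\tag{2.2}$$

We use two more standard facts [16]. Every extreme point of $\overline D$ is a limit of exposed points (Straszewicz). If the minimizers of $\langle c;\cdot\rangle$ on $\overline D$ form a non-empty compact subset of an open set $U$, then the same holds for all objectives near $c$.

### 2.2 Scaling groups

**Definition 2.2.** A *scaling group* is a group $G$ generated by $\exp\mathfrak g$, where $\mathfrak g\subset\mathfrak{gl}(E)$ is a Lie algebra with $\imath\in\mathfrak g=\mathfrak g^*$. It is *full* if $\mathfrak g=\mathfrak{gl}(E)$, and *irreducible* if it has no invariant subspace other than $0$ and $E$. Its set of *scalings* is
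$$\mathcal M:=\{\theta^*\theta:\theta\in G\}.$$
The *condition number* of $(D,G)$ at $x\in D$ is
$$\kappa(x):=\min\big\{k:\ \exists M\in\mathcal M\ \ \forall v\in E:\ \langle Mv;v\rangle\le|v|_x^2\le k\langle Mv;v\rangle\big\}.$$

By Proposition 2.1, $\kappa(x)$ agrees up to the factor $(1+3\nu)^2$ with the smallest ratio of extreme eigenvalues of $M^{-1}F''(x)$, $M\in\mathcal M$. **Our statements about $\kappa$ therefore apply to the Hessians of every self-concordant barrier for $D$.** The value of $\kappa$ does not change when a translation or an element of $G$ is applied to both $D$ and $x$.

By a theorem of Mostow [12], the identity component of any reductive real algebraic group that contains the scalars is a scaling group for a suitable inner product.

**Example 2.3.** The following are sets of scalings: the positive diagonal matrices; the positive definite block diagonal matrices; the Kronecker products $h\mapsto w_1hw_2$ on $\mathbb R^{p\times q}$, with $w_1,w_2\succ0$; and the maps $h\mapsto whw$ on symmetric matrices, with $w\succ0$.

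Let $\mathfrak k$ and $\mathfrak p$ be the skew and symmetric parts of $\mathfrak g$, and let $\mathcal Q$ be the group generated by $\exp\mathfrak k$. Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ and a system of simple restricted roots. We need the following parts of the structure theory of reductive groups [7, Chapters VI and IX].

**Proposition 2.4.**

*i) $G=\exp(\mathfrak p)\mathcal Q$ and $\mathcal M=\exp\mathfrak p$.*

*ii) Every $\mathcal Q$-orbit in $\mathfrak p$ is compact and meets the closed positive chamber of $\mathfrak a$.*

*iii) The simple root spaces generate the sum of the positive root spaces.*

*iv) (Iwasawa decomposition.) For $A\in\mathfrak p$ let $\mathfrak g_j$ be the eigenspaces of $\operatorname{ad}A$, let $\mathfrak g_\pm:=\bigoplus_{\pm j>0}\mathfrak g_j$, and let $G_0$ be generated by $\exp\mathfrak g_0$. Every $M\in\mathcal M$ equals $(\ell N)^*\ell N$ for some $\ell\in G_0$ and $N\in\exp\mathfrak g_+$.* $\square$

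### 2.3 Symmetric cones

A closed, pointed convex cone $K$ with interior is *symmetric* if $K=K^\sharp$ and $\operatorname{Aut}(K)$ is transitive on $K^\circ$. We write $\operatorname{Aut}^{(\imath)}(K)$ for the identity component of this group. The following facts can be found in [6].

Let $K$ be irreducible and symmetric. Then $K$ is the cone of squares of a simple Euclidean Jordan algebra on $E$, with unit $e$ and quadratic representation $P$. After a rescaling, the inner product is the trace form. The group $G=\operatorname{Aut}^{(\imath)}(K)$ is an irreducible scaling group with
$$\dim\mathfrak p=n,\qquad\mathfrak g=\mathfrak p+[\mathfrak p,\mathfrak p],\qquad\mathcal M=\{P(u):u\in K^\circ\}.$$
Thus $\mathcal M$ is the set of Hessians $P(x^{-1})$ of the self-scaled barrier $-\ln\det x$.

If the rank is at least two, then $\mathfrak g$ is the sum of $\mathbb R\imath$ and a simple Lie algebra. The group $G$ preserves the set of invertible elements, and $\mathcal Q$ is transitive on the primitive idempotents. For $u,s\in K$,
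$$P(u)e=u^2,\qquad\|P(u)\|=\lambda_{\max}(u)^2,\qquad\langle P(u)s;s\rangle=\langle P(s)u;u\rangle.\tag{2.3}$$

**Lemma 2.5.** *If $K$ is an irreducible symmetric cone, then $\pm K$ are the only non-zero closed pointed convex cones invariant under $\operatorname{Aut}^{(\imath)}(K)$.*

*Proof.* Let $x=\sum\lambda_if_i$ be the spectral decomposition of an element of such a cone. The maps $P(\sum t_if_i)$, $t_i>0$, rescale the $\lambda_i$ independently. If some $\lambda_i>0$, the cone therefore contains $f_i$. It then contains all primitive idempotents, and hence $K$. Likewise it contains $-K$ if some $\lambda_i<0$. Since the cone is pointed, only one sign occurs. $\square$

## 3 Decomposition of domains with structured Hessians

In this section we show that the group restricts the normals of $D$, and we deduce that $D$ splits whenever the group does. We say that $\kappa=o(1/\delta)$ *on* $U$ if $\delta(x_k)\kappa(x_k)\to0$ for every sequence in $D\cap U$ with $\delta(x_k)\to0$. Put
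$$X:=\{\xi\in E:\xi\xi^*\in\overline{\mathcal M}\}.$$
This set is closed and invariant under $G$ and under multiplication by real numbers.

**Lemma 3.1.** *Suppose $\kappa=o(1/\delta)$ on an open set $U$. Then every normal at a point $p\in\partial D\cap U$ is a finite sum of normals at $p$ that belong to $X$.*

*Proof.* First let $p$ be an Alexandrov point, and let $M_\varepsilon$ attain $\kappa(x_\varepsilon)$. By (2.2), the quadratic form of $M_\varepsilon$ is $O(\varepsilon^{-2})$ on $\xi^\perp$, while
$$\varepsilon^2\langle M_\varepsilon\xi;\xi\rangle\ge\frac1{\varepsilon^2\kappa(x_\varepsilon)}\to\infty.$$
As $M_\varepsilon$ is positive definite, it follows that $M_\varepsilon/\langle M_\varepsilon\xi;\xi\rangle\to\xi\xi^*$. Hence $\xi\in X$.

For general $p$, write the boundary locally as the graph of a convex function. Its subdifferential is the convex hull of the limits of gradients, and the gradient is continuous relative to the set where it exists [16, Theorems 25.5 and 25.6]. The normal cone at $p$ is therefore generated by limits of unit normals at Alexandrov points. These limits lie in $X$. $\square$

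**Theorem 3.2 (Decomposition).** *Let $E=\bigoplus E_i$ be an orthogonal decomposition into irreducible $G$-invariant subspaces. If $\kappa=o(1/\delta)$ on bounded sets, then $D=\bigoplus D_i$ for convex domains $D_i\subset E_i$. The condition number $\kappa_i$ of $(D_i,G|_{E_i})$ satisfies $\kappa_i(x_i)\le\kappa(x)$ for $x=\bigoplus x_i\in D$.*

*Proof.* All elements of $\overline{\mathcal M}$ are block diagonal, so $X\subset\bigcup E_i$. By Lemma 3.1, $\overline D$ is an intersection of half-spaces with normals in $X$. Hence $D$ is a direct sum. Its local norm restricts on $E_i$ to that of $D_i$, and a scaling restricts to a scaling. $\square$

## 4 Classification of irreducible scaling groups

Throughout this section, $G$ is irreducible and not full, so that $n\ge2$. We assume that $\kappa$ is bounded near some extreme point of $\overline D$. Cutting off a small cap at a nearby exposed point, we obtain an open half-space $U$ such that
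$$D\cap U\text{ is non-empty and bounded, and }\kappa\text{ is bounded on }D\cap U.\tag{4.1}$$
We will construct a symmetric cone from the second-order behaviour of $\partial D$ at a typical point of $U$.

**Lemma 4.1.** *Let $p\in U$ be an Alexandrov point with unit normal $\xi$ and curvature $R$. There is an $A\in\mathfrak p$ with eigenvalues $2,1,0$ and eigenspaces*
$$E_2=\mathbb R\xi,\qquad E_1=\operatorname{im}R,\qquad E_0=\ker R\neq0$$
*such that, in the notation of Proposition 2.4 iv):*

*i) The map $Z\mapsto Z\xi$ is injective on $\mathfrak g_-$, the map $b\mapsto b^*\xi$ is an isomorphism $\mathfrak g_1\to E_1$, and $\mathfrak g_2=[\mathfrak g_1,\mathfrak g_1]$.*

*ii) $\overline D$ contains a neighbourhood of $p$ in $p+E_0$.*

*iii) $|v|_{x_\varepsilon}\asymp|\varepsilon^{-A}v|$ as $\varepsilon\to0$.*

*Proof.* Put $t=-\ln\varepsilon$ and choose $B_\varepsilon\in\mathfrak p$ with $|v|_{x_\varepsilon}\asymp|\exp(B_\varepsilon)v|$. By (2.2), the minimax principle and the bound $|v|_{x_\varepsilon}\gtrsim|v|$, its eigenvalues $\beta_1\ge\dots\ge\beta_n$ satisfy
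$$\beta_1=2t+O(1),\qquad\beta_2\le t+O(1),\qquad\beta_n\ge-O(1).\tag{4.2}$$
Let $a_\varepsilon$ be the $\mathcal Q$-conjugate of $B_\varepsilon$ in the closed positive chamber.

Let $\lambda$ and $\mu$ be the highest and lowest weights of $\mathfrak a$ on $E$. Since $\beta_1>\beta_2$, the weight space of $\lambda$ is spanned by one unit vector $v_\lambda$. Write $\lambda-\mu=\sum n_\alpha\alpha$ as a sum over the simple roots. Every root is a difference of two weights, so all the integers $n_\alpha$ are at least one.

If $Z$ lies in the root space of a positive root $\alpha$, then $Zv_\lambda=0$ and $[Z,Z^*]\in\mathfrak a$. Hence
$$|Z^*v_\lambda|^2=\lambda([Z,Z^*])=(\lambda,\alpha)\operatorname{tr}(ZZ^*),\tag{4.3}$$
where $(\cdot,\cdot)$ is dual to the trace form on $\mathfrak a$. Let $\Delta$ be the set of simple roots with $(\lambda,\alpha)>0$.

By irreducibility, the common kernel of the roots is $\mathbb R\imath$. So there is a unique $A_0\in\mathfrak a$ with $\mu(A_0)=0$, with $\alpha(A_0)=1$ for $\alpha\in\Delta$, and with $\alpha(A_0)=0$ for the other simple roots. Grade $\mathfrak g$ by $A_0$. By (4.3), $\mathfrak g_-$ acts injectively on $v_\lambda$, and $\mathfrak g_0$ preserves $\mathbb Rv_\lambda$. By irreducibility, $v_\lambda$ generates $E$ under $\mathfrak g_-$. The eigenvalues of $A_0$ are therefore integers between $0$ and $d:=\sum_{\alpha\in\Delta}n_\alpha$. The eigenspaces for $d$ and $d-1$ are $\mathbb Rv_\lambda$ and $\mathfrak g_{-1}v_\lambda$.

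We have $d\ge1$ because $n\ge2$. If $d=1$, then $\mathfrak g_{-1}=\{uv_\lambda^*:u\perp v_\lambda\}$. These operators and their adjoints generate $\mathfrak{sl}(E)$, so $G$ would be full. Thus $d\ge2$.

For $\alpha\in\Delta$, the functional $\lambda-\alpha$ is a weight. So (4.2) gives
$$\alpha(a_\varepsilon)\ge t-O(1)\quad(\alpha\in\Delta),\qquad\sum_\alpha n_\alpha\alpha(a_\varepsilon)=\beta_1-\beta_n\le2t+O(1).$$
All terms of the sum are non-negative. It follows that $d=2$ and $a_\varepsilon=tA_0+O(1)$. Consequently
$$|v|_{x_\varepsilon}\asymp|\varepsilon^{-A_\varepsilon}v|\tag{4.4}$$
for certain $\mathcal Q$-conjugates $A_\varepsilon$ of $A_0$.

Pass to a sequence along which $A_\varepsilon\to A$. Then $A$ is conjugate to $A_0$, and the eigenprojections $\pi_j^\varepsilon$ of $A_\varepsilon$ converge to those of $A$. We use (2.2) and (4.4) to identify the eigenspaces $E_j$ of $A$.

- For $u\perp\xi$ we have $|\pi_2^\varepsilon u|\lesssim\varepsilon^2|u|_{x_\varepsilon}\to0$. So $E_2=\mathbb R\xi$.
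- For $u\in\ker R$ we have $|\pi_1^\varepsilon u|\lesssim\varepsilon|u|_{x_\varepsilon}\to0$. So $\ker R\subset E_0$.
- For all $w\in E_0$ in a fixed small ball we have $x_\varepsilon+\pi_0^\varepsilon w\in D$. So $p+w\in\overline D$. This proves ii) and $E_0\subset\ker R$.

Part i) follows from the properties of $A_0$ and Proposition 2.4 iii).

Finally, ii) and convexity give $|w|_{x_\varepsilon}\lesssim|w|$ on $E_0$. Together with (2.2), this yields $|v|_{x_\varepsilon}\lesssim|\varepsilon^{-A}v|$. By (4.4), the unit balls of these two norms have comparable volumes. The reverse inequality follows. $\square$

**Lemma 4.2.** *In the situation of Lemma 4.1, let $\eta\in X$ satisfy $\langle\eta;\xi\rangle=1$. Then $\eta=N^*\xi$ for a unique $N\in\exp\mathfrak g_+$, which depends continuously on $\eta$. If $\eta$ is a normal at an Alexandrov point $p'\in U$ with curvature $R'$, then $\ker R'=N^{-1}E_0$.*

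*Proof.* For $b\in\mathfrak g_1$ and $c\in\mathfrak g_2$,
$$\exp(b+c)^*\xi=\xi+b^*\xi+\big(c^*+\tfrac12b^{*2}\big)\xi.$$
By Lemma 4.1 i), this is a closed embedding of $\mathfrak g_+$ into $E$. For $M=(\ell N)^*\ell N$ we have $M\xi=\langle M\xi;\xi\rangle N^*\xi$. Letting $M\to\eta\eta^*$ proves the first claim.

For the second claim, let $\mathfrak s(\xi):=\{Z\in\mathfrak g:Z\xi\in\mathbb R\xi\}$. Let $\mathfrak n(\xi)$ be its orthogonal space in $\mathfrak g$ for the form $\operatorname{tr}(ZZ')$. By Lemma 4.1 i), $\mathfrak s(\xi)=\mathfrak g_0+\mathfrak g_+$, so $\mathfrak n(\xi)=\mathfrak g_+$. Since $E_0$ generates $E$ under $\mathfrak g_+$, the span of $\mathfrak n(\xi)E$ is $E_1+E_2$. Thus
$$\ker R=\big(\mathfrak n(\xi)E\big)^\perp.$$
The same formula holds at $p'$, and $\mathfrak n(N^*\xi)=N^*\mathfrak n(\xi)(N^*)^{-1}$. Hence $\ker R'=\big(N^*(E_1+E_2)\big)^\perp=N^{-1}E_0$. $\square$

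**Lemma 4.3.** *The point $p$ can be chosen so that $\mathfrak g_2=0$.*

*Proof.* Let $T_m$ be the set of Alexandrov points $p'\in U$, with unit normal $\xi'$ and curvature $R'$, such that

- $p'+w\in\overline D$ for all $w\in\ker R'$ with $|w|\le1/m$, and
- $\langle\xi';p''-p'\rangle\le m|p''-p'|^2$ for all $p''\in\partial D$.

By Lemma 4.1 ii), every Alexandrov point in $U$ lies in some $T_m$. So some $T_m$ has positive outer measure. Choose $p\in T_m$ to be a point of outer density of this set.

Let $h_0,\dots,h_k=h_0$ be a closed polygon in $\mathfrak g_1$, and put $u_i=-R^{-1}h_i^*\xi\in E_1$. As $r\to0$, density provides points
$$p_i=p+ru_i+o(r)\in T_m,\qquad p_k=p_0.$$
By Lemmas 3.1 and 4.2, the point $p_i$ has a normal $N_i^*\xi$, where $N_i=\exp(b_i+c_i)\to\imath$ with $b_i\in\mathfrak g_1$ and $c_i\in\mathfrak g_2$. The expansion of $\partial f$ gives $b_i=rh_i+o(r)$.

For small $r$ and $w\in E_0$ with $|w|\le1/(2m)$, Lemma 4.2 shows that $p_j\pm N_j^{-1}w\in\overline D$. Testing these two points against the normal at $p_i$ gives
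$$|\langle\xi;N_iN_j^{-1}w\rangle|\le\langle N_i^*\xi;p_j-p_i\rangle\lesssim|p_i-p_j|^2.$$
Now $N_iN_j^{-1}=\exp\big(b_i-b_j+c_i-c_j-\frac12[b_i,b_j]\big)$, and an element $c\in\mathfrak g_2$ is determined by the functional $w\mapsto\langle\xi;cw\rangle$. Therefore
$$\big\|c_i-c_j-\tfrac12[b_i,b_j]\big\|\lesssim|p_i-p_j|^2+\|b_i-b_j\|^2.$$
Sum over the edges $j=i+1$, so that the $c_i$ cancel. Dividing by $r^2$ and letting $r\to0$ yields
$$\Big\|\sum_i[h_i,h_{i+1}]\Big\|\lesssim\sum_i\|h_i-h_{i+1}\|^2,$$
with a constant that does not depend on the polygon.

Apply this to finer and finer subdivisions of the sides of a triangle $0,h,h'$. The left side remains equal to $\|[h,h']\|$, and the right side tends to zero. Hence $\mathfrak g_2=[\mathfrak g_1,\mathfrak g_1]=0$. $\square$

Fix such a point and move it to the origin. Write $x=(z,y,w)$ for $z\xi+y+w$, where $y\in E_1$ and $w\in E_0$. Define operators $S(w)$ on $E_1$ by
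$$S(w)\,b^*\xi:=bw\qquad(b\in\mathfrak g_1).$$
They are symmetric because $\mathfrak g_1$ is abelian. The linear map $S$ is injective, since its kernel is a $\mathfrak g$-invariant subspace contained in $E_0$. For $\ell\in G_0$ with diagonal blocks $\ell_2>0$, $\ell_1$, $\ell_0$, replacing $b$ by $\ell b\ell^{-1}$ in the definition gives
$$S(\ell_0w)=\ell_2^{-1}\ell_1S(w)\ell_1^*.\tag{4.5}$$

For $v=b^*\xi\in E_1$ put $\eta_v:=\exp(b)^*\xi$, so that
$$\langle\eta_v;x\rangle=z+\langle v;y\rangle+\tfrac12\langle S(w)v;v\rangle.\tag{4.6}$$
By Lemma 4.2, every element of $X$ that is not orthogonal to $\xi$ is a multiple of some $\eta_v$.

Let $\Phi$ be the interior of $\overline D\cap E_0$ relative to $E_0$. It is a convex domain containing $0$. The group $G_0|_{E_0}$ is a scaling group on $E_0$. It is irreducible, because the $\mathfrak g$-module generated by a $\mathfrak g_0$-invariant subspace $W\subset E_0$ meets $E_0$ in $W$.

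**Lemma 4.4.** *The condition number of $(\Phi,G_0|_{E_0})$ is bounded near some extreme point of $\overline\Phi$. Moreover,*
$$C:=\{w\in E_0:S(w)\succeq0\}$$
*is a non-zero, closed, pointed, $G_0$-invariant convex cone.*

*Proof.* By Lemma 4.1 iii), the local norms of the sets $\varepsilon^{-A}D$ at $\xi$ are uniformly equivalent to the Euclidean norm. Along a sequence $\varepsilon\to0$, these sets therefore converge to a convex domain $D'\ni\xi$. Since $\varepsilon^A(z,y,w)\to(0,0,w)$, we have
$$\overline\Phi\subset\overline{D'}\subset\{w\in\overline\Phi\},\qquad D'\cap\{w=0\}=\{z>\tfrac12\langle Ry;y\rangle\}.\tag{4.7}$$
Since $\varepsilon^A\in G$, the condition number of $(D',G)$ is bounded on $D'\cap\Omega$, where $\Omega:=\{x:w\in\Phi\cap U\}$.

We first compute $D'\cap\Omega$. Let $\eta\in X$ be a normal of $D'$ at a boundary point in $\Omega$. It is bounded below on the paraboloid in (4.7), so $\langle\eta;\xi\rangle\ge0$. If equality holds, then $\eta\in E_0$. In that case $\eta$ attains its minimum over $\overline\Phi$ at an interior point, so $\eta=0$. By Lemma 3.1, every boundary point of $D'$ in $\Omega$ thus has a normal of the form $\eta_v$.

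At the point of the paraboloid with $y=-R^{-1}v$, this normal can only be $\eta_v$ itself. Hence
$$\inf_{D'}\langle\eta_v;\cdot\rangle=-\tfrac12\langle R^{-1}v;v\rangle\qquad\forall\,v\in E_1.$$
Put $\Sigma(w):=R^{-1}+S(w)$. By (4.6),
$$D'\subset\Big\{x: w\in\Phi,\ \begin{pmatrix}2z&y^*\\y&\Sigma(w)\end{pmatrix}\succ0\Big\},\quad\text{with equality inside }\Omega.\tag{4.8}$$
By (4.7), $\Sigma\succeq0$ on $\overline\Phi$. Since $\Sigma(0)\succ0$, it follows that $\Sigma\succ0$ on $\Phi$.

Choose an open half-space $U'\ni0$ with closure in $U$, and let $w\in\Phi\cap U'$. Write $|\cdot|_w$ for the local norm of $\Phi$. Then $|w'|_w\ge\|\Sigma(w)^{-1/2}S(w')\Sigma(w)^{-1/2}\|$ and $|w'|_w\gtrsim|w'|$. The constraint $w\in U$ contributes only $O(|w'|)$ to a local norm. So (4.8) shows that the local norm of $D'$ at $x=(\frac12,0,w)$ satisfies
$$|(z',y',w')|_x\asymp|z'|+|\Sigma(w)^{-1/2}y'|+|w'|_w,$$
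uniformly in $w$.

Thus $|v|_x\asymp|\Lambda v|$ for a block diagonal operator $\Lambda$. By Proposition 2.4 iv), we also have $|v|_x\asymp|\ell Nv|$ for some $\ell\in G_0$ and $N\in\exp\mathfrak g_+$. The block triangular operator $\ell N\Lambda^{-1}$ and its inverse are bounded, and hence so are their diagonal blocks. This gives
$$\ell_2\asymp1,\qquad\|\ell_1\Sigma(w)^{1/2}\|\lesssim1,\qquad|\ell_0w'|\asymp|w'|_w.\tag{4.9}$$
So the condition number of $(\Phi,G_0|_{E_0})$ is bounded on $\Phi\cap U'$. This cap is bounded. Minimizing over $\overline\Phi$ the functional that defines $U'$, we find an extreme point $w_*\in U'$ of $\overline\Phi$. This proves the first claim.

The cone $C$ is pointed because $S$ is injective, and it is invariant by (4.5). To see that $C\neq0$, take $w=(1-\tau)w_*$ and $w'=-\tau w_*$, where $0<\tau\le\frac12$. Then $|w'|_w=1$ and
$$S(w')=\tau\Sigma(0)-\tau\Sigma(w_*)\succeq-\frac\tau{1-\tau}\,\Sigma(w).$$
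By (4.5) and (4.9), $|\ell_0w'|\asymp1$ and $S(\ell_0w')\succeq-O(\tau)\imath$. Any limit point of $\ell_0w'$ as $\tau\to0$ is a non-zero element of $C$. $\square$

**Lemma 4.5.** *Suppose that $C$ has non-empty interior and that $G_0$ is transitive on $C^\circ$. Then*
$$K:=\Big\{(z,y,w):\begin{pmatrix}2z&y^*\\y&S(w)\end{pmatrix}\succeq0\Big\}$$
*is an irreducible symmetric cone, and $G=\operatorname{Aut}^{(\imath)}(K)$.*

*Proof.* Let $w_1\in C^\circ$. We claim that $S(w_1)\succ0$. Otherwise $S(w_1)v=0$ for a unit vector $v=b^*\xi$. Since $w_1$ is interior, $S(w)v=0$ for all $w$. Hence $b=\xi v^*$ and
$$H:=[b,b^*]=\xi\xi^*-vv^*\in\mathfrak g_0.$$
For $b'\in\mathfrak g_1$, $v'=b'^*\xi$ and $w\in E_0$ we compute
$$[H,b']^*\xi=v'+\langle v;v'\rangle v,\qquad[H,b']w=-\langle v;S(w)v'\rangle v=0.$$
The first identity shows that $\operatorname{ad}H$ maps $\mathfrak g_1$ onto itself. The second then gives $S=0$, which contradicts injectivity. This proves the claim. In particular $K$ is pointed, and its interior is the non-empty set on which the block matrix is positive definite.

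Next we show that $K$ is invariant. By (4.6), $K=\{x:\langle\eta_v;x\rangle\ge0\ \forall v\}$, and $x_1:=(1,0,w_1)$ satisfies
$$\langle\eta_v;x_1\rangle\gtrsim1+|v|^2\gtrsim|\eta_v|.$$
The analytic function $\theta\mapsto\langle\theta\xi;\xi\rangle$ is non-zero on a dense subset of $G$. On this subset, $\theta\xi\in X$ is a multiple of some $\eta_v$. Hence $|\langle\theta\xi;x_1\rangle|\gtrsim|\theta\xi|$ on all of $G$. As $G$ is connected, $\langle\theta\xi;x_1\rangle$ is always positive, so these multiples are positive. Since every $\eta_v$ lies in $G\xi$, the cone $K$ is the dual cone of the orbit $G\xi$. It is therefore invariant under $G^*=G$.

The action on $K^\circ$ is transitive. Indeed, $\exp b$ replaces $y$ by $y+S(w)b^*\xi$, so we can reach $y=0$. Then $G_0$ moves $w$ to $w_1$, and $\exp(\mathbb RA)$ moves $z$ to $1$.

By averaging, $\mathcal Q$ fixes some $e\in K^\circ$. For $\theta,\theta'\in G$, Proposition 2.4 i) gives $\langle\theta e;\theta'e\rangle=\langle Me;e\rangle>0$ with $M\in\mathcal M$. So $K\subset K^\sharp$. The group $G$ is also transitive on $K^{\sharp\circ}$, because the negative gradient of the logarithm of the characteristic function is an equivariant bijection $K^\circ\to K^{\sharp\circ}$ [6, Section I.3]. Hence $K^\circ=Ge=K^{\sharp\circ}$, and $K$ is symmetric. It is irreducible because $G$ is connected and irreducible.

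Finally, $\mathfrak pe=\mathfrak ge=E$, so $\dim\mathfrak p\ge n$. Thus $\mathfrak p$ is the whole symmetric part of the Lie algebra of $\operatorname{Aut}(K)$, and this part generates that Lie algebra. $\square$

**Theorem 4.6 (Classification of Groups).** *Let $D$ be a convex domain and $G$ an irreducible scaling group. Suppose $\kappa$ is bounded near some extreme point of $\overline D$. Then either $G$ is full, or $G=\operatorname{Aut}^{(\imath)}(K)$ for an irreducible symmetric cone $K$ of rank at least two.*

*Proof.* We use induction on $n$. For $n=1$ the group is full. Suppose $G$ is not full. By Lemma 4.4, the induction hypothesis applies to $(\Phi,G_0|_{E_0})$.

If $G_0|_{E_0}$ is full, then invariance of $C$ forces $\dim E_0=1$, and $C$ is a half-line. Otherwise $G_0|_{E_0}=\operatorname{Aut}^{(\imath)}(K_0)$ for an irreducible symmetric cone $K_0$, and $C=\pm K_0$ by Lemma 2.5. In both cases Lemma 4.5 applies. The rank of $K$ is at least two because $n\ge2$. $\square$

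## 5 Classification of domains with structured Hessians

Theorem 4.6 identifies the group, and we now identify the domain. In the next three statements, $K$ is an irreducible symmetric cone of rank at least two and $G=\operatorname{Aut}^{(\imath)}(K)$. Thus $\mathcal M$ is the set of Nesterov–Todd scalings of $K$.

By (2.3), $\overline{\mathcal M}=\{P(u):u\in K\}$. If $\xi\xi^*=P(u)\ne0$, then $\langle\xi;e\rangle\xi=u^2\neq0$. Hence
$$X\subset K\cup-K.\tag{5.1}$$

**Lemma 5.1.** *Suppose $\kappa=o(1/\delta)$ on an open set $U$. If $p\in\partial D\cap U$ has an invertible normal $c$, then $p$ is the only minimizer of $\langle c;\cdot\rangle$ on $\overline D$, and the normal cone at $p$ is $K$ or $-K$.*

*Proof.* By Lemma 3.1 and (5.1), $c=\sum\xi_i$, where the $\xi_i$ are normals at $p$ and $\sigma_i\xi_i\in K$ for suitable signs $\sigma_i$. Put $s:=\sum\sigma_i\xi_i$. If $s$ lay in a proper face of $K$, then so would every $\sigma_i\xi_i$. Then $c$ would lie in the span of that face, which contains no invertible element. So $s\in K^\circ$.

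Fix a closed ball $B\subset U$ centred at $p$. For small $\tau>0$ consider the cap
$$C_\tau:=\{y\in\overline D\cap B:\langle c;y-p\rangle\le\tau\},$$
and let $x$ be its centroid. By Minkowski's classical bound for centroids, $x-(y-x)/n\in C_\tau$ whenever $y\in C_\tau$. So
$$|y-x|_x\le n\qquad\forall\,y\in C_\tau.\tag{5.2}$$
The cap contains a ball of radius $\gtrsim\tau$, obtained by contracting a fixed ball towards $p$. Hence (5.2) gives $\delta(x)\gtrsim\tau$. Also $\delta(x)\le\tau/|c|$. Therefore $\kappa(x)=o(1/\tau)$.

Let $M=P(u)^{-1}$ attain $\kappa(x)$. Applying (2.1) to each $\xi_i$, we get
$$|\langle s;v\rangle|\le\langle c;x-p\rangle|v|_x\le\tau\,\kappa(x)^{1/2}\langle Mv;v\rangle^{1/2}\qquad\forall\,v\in E.$$
So $\langle M^{-1}s;s\rangle\le\tau^2\kappa(x)$. Since $P(s)$ is a fixed positive definite operator, (2.3) gives
$$\|M^{-1}\|\le|u|^2\lesssim\langle P(s)u;u\rangle=\langle M^{-1}s;s\rangle=o(\tau).$$
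Now $|v|^2\le\|M^{-1}\|\,|v|_x^2$, so (5.2) yields $\operatorname{diam}C_\tau=o(\sqrt\tau)$. Thus $p$ is the unique minimizer, and
$$|y-p|^2=o\big(\langle c;y-p\rangle\big)\qquad\text{as }y\to p\text{ in }\overline D.\tag{5.3}$$

Let $O$ be the set of invertible objectives that have a minimizer in $U$. By what we have just shown, $O$ is open, and the minimizer $p(\cdot)$ is unique and continuous on $O$. For $c'$ near $c$ and $p'=p(c')$,
$$\langle c;p'-p\rangle\le\langle c-c';p'-p\rangle\le|c-c'|\,|p'-p|.$$
By (5.3), $|p'-p|=o(|c'-c|)$. The same argument applies at every point of $O$. So $p(\cdot)$ has derivative zero on $O$ and is locally constant.

The invertible normals at $p$ therefore form an open and closed subset of the set of invertible elements. Since $G$ is connected, this subset is $G$-invariant. The normal cone has interior points, so it is the closure of this subset. By Lemma 2.5, it is $K$ or $-K$. $\square$

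**Theorem 5.2 (Sharp Gap).** *Let $D$ be a convex domain, $a$ an extreme point of $\overline D$, and $G=\operatorname{Aut}^{(\imath)}(K)$ with $K$ irreducible symmetric of rank at least two. Exactly one of the following holds.*

*i) Near $a$, the domain $D$ coincides with $a+K^\circ$ or with $a-K^\circ$, and $\kappa$ is bounded.*

*ii) Every neighbourhood of $a$ contains a sequence $x_k\in D$ with $\delta(x_k)\to0$ and $\inf_k\delta(x_k)\kappa(x_k)>0$.*

*The order $1/\delta$ in ii) cannot be improved.*

*Proof.* The two alternatives exclude each other. Suppose ii) fails. Then $\kappa=o(1/\delta)$ on an open ball $U$ of some radius $r$ centred at $a$.

By Lemma 5.1, at most two points of $U$ have an invertible normal, namely the minimizers of $\langle e;\cdot\rangle$ and $\langle-e;\cdot\rangle$. The point $a$ is a limit of exposed points, and hence of minimizers of invertible objectives. So $a$ is one of these two points. Replacing $D$ by $-D$ if necessary, we may assume that its normal cone is $K$. Then $\overline D\subset a+K$.

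Let $f$ be a primitive idempotent. The minimizers of $\langle e-f;\cdot\rangle$ on $\overline D$ form a closed convex subset of $a+\mathbb R_+f$ that contains $a$. Suppose this set were contained in $U$. Then $e-(1+\varepsilon)f$ would have a minimizer in $U$ for small $\varepsilon>0$. This objective is invertible and lies outside $K\cup-K$, contrary to Lemma 5.1.

Hence $a+rf\in\overline D$ for every $f$. By convexity and the spectral theorem,
$$\overline D\supset a+\{x\in K:\operatorname{tr}x\le r\}.$$
So $D$ coincides with $a+K^\circ$ near $a$. Close to $a$ the two sets have the same local norms. Proposition 2.1, applied to $-\ln\det(x-a)$, shows that $\kappa$ is bounded there.

For the last statement, let $D$ be a Euclidean ball. Then $|v|^2/\delta(x)\lesssim|v|_x^2\le|v|^2/\delta(x)^2$. Multiples of $\imath$ therefore give $\kappa\lesssim1/\delta$. $\square$

**Corollary 5.3.** *With $G$ as in Theorem 5.2, suppose $\kappa=o(1/\delta)$ on bounded sets. Then $D$ is a translate of $K^\circ$ or of $-K^\circ$.*

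*Proof.* The set $\overline D$ is the sum of the convex hull of its extreme points and its recession cone [16, Theorem 18.5]. By Theorem 5.2, every extreme point has normal cone $K$ or $-K$, and each sign occurs at most once. If both signs occurred, the recession cone would lie in $K\cap-K=0$. Then $\overline D$ would be a segment, which is impossible for $n\ge2$. So $\overline D$ is a cone with one vertex, and Theorem 5.2 identifies it. $\square$

We can now state the main result.

**Theorem 5.4 (Classification of Barriers with Structured Hessians).** *Let $F$ be a self-concordant barrier functional for a convex domain $D$, and let $G$ be a scaling group. The following are equivalent.*

*a) There is a constant $k$ such that for every $x\in D$, some $\theta\in G$ satisfies*
$$\theta^*\theta\preceq F''(x)\preceq k\,\theta^*\theta.$$

*b) There are an orthogonal decomposition $E=\bigoplus E_i$ and corresponding decompositions $D=\bigoplus D_i$ and $G=\prod G_i$ such that, for each $i$, either*

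- *$G_i$ is full on $E_i$, or*
- *$D_i=a_i+K_i^\circ$ and $G_i=\operatorname{Aut}^{(\imath)}(K_i)$ for an irreducible symmetric cone $K_i\subset E_i$.*

*Proof.* By Proposition 2.1, a) says that $\kappa$ is bounded.

Assume b). A full group provides every positive definite operator as a scaling. On a symmetric summand, the Hessians of $-\ln\det(x_i-a_i)$ are scalings. So the condition number is bounded on each summand, and hence on $D$.

Conversely, assume a). Decompose $E$ and $D$ as in Theorem 3.2, and put $G_i=G|_{E_i}$. By Theorem 4.6 and Corollary 5.3, each pair $(D_i,G_i)$ has one of the two stated forms.

It remains to show that $G=\prod G_i$. The elements of $\mathfrak g$ that vanish on $E_i^\perp$ form an ideal $\mathfrak h$ of $\mathfrak g|_{E_i}=\mathbb R\imath\oplus\mathfrak s$. Here $\mathfrak s$ is simple if $\dim E_i>1$, and zero otherwise.

Let $x_i$ approach an Alexandrov point of $D_i$ as in (2.2), and keep the other components of $x$ fixed. Choose $B_\varepsilon\in\mathfrak p$ with $|v|_x\asymp|\exp(B_\varepsilon)v|$. These operators are bounded on $E_i^\perp$, and their eigenvalues on $E_i$ satisfy (4.2). So $B_\varepsilon/\ln(1/\varepsilon)$ has a limit point $B\in\mathfrak h$. On $E_i$, one eigenvalue of $B$ is $2$ and the others lie in $[0,1]$.

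If $\dim E_i>1$, then $B$ is not scalar, so $\mathfrak h\supset\mathfrak s$. In all cases $\operatorname{tr}B>0$, so $\mathfrak h=\mathfrak g|_{E_i}$. $\square$

**Corollary 5.5 (Kronecker products).** *Let $p,q\ge2$, and let $F$ be a self-concordant barrier for a convex domain $D\subset\mathbb R^{p\times q}$. There is no extreme point of $\overline D$ near which $F''$ stays within a constant factor of operators $h\mapsto w_1hw_2$ with $w_1,w_2\succ0$.*

*Proof.* The corresponding scaling group is irreducible, and it is not full because its dimension is $p^2+q^2-1<p^2q^2$. Its subgroup $\mathcal Q$, the image of $SO(p)\times SO(q)$, fixes no non-zero matrix. So the group preserves no pointed cone with interior. Apply Theorem 4.6. $\square$

**Remark 5.6.** The hypotheses delimit the results in three ways.

i) Closure under adjoints cannot be dropped. By the Cholesky factorization, every positive definite Hessian is $\theta^*\theta$ with $\theta$ triangular.

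ii) The scalings act on the space that contains $D$. We do not exclude representing $D$ as a section or projection of a larger symmetric cone, and scaling in the larger space.

iii) The bounds on $\kappa$ are required on a whole neighbourhood. We make no claim about a single central path.

For the irreducible groups excluded by Theorem 4.6, we have shown that $\kappa$ is unbounded near every extreme point, but we have not obtained a rate. Theorem 5.2 suggests the following.

**Conjecture 5.7.** *For each such group there is a $\gamma>0$ with the following property. For every convex domain $D$, every neighbourhood of an extreme point of $\overline D$ contains a sequence with $\delta(x_k)\to0$ and $\kappa(x_k)\ge\delta(x_k)^{-\gamma}$.*
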